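# Online Bilateral Trade: Sharp Regret Against the Distributional Benchmark Beyond I.I.D. Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In repeated bilateral trade with one-bit feedback, a globally budget-balanced learner can compete with the best budget-balanced distribution over price pairs at regret $\widetilde O(T^{3/4})$, provided that valuations are i.i.d. with bounded density [10, 13]. This work removes the i.i.d. assumption. Under bounded marginal densities, a single algorithm that knows only $T$ has regret

$$\widetilde O(T^{3/4})+O\big(C\log(e+T/C)\big)+O\big(D\log(e+T/D)\log T\big)$$

whenever the benchmark, after outside grants totalling $C$, has expected maximum drawdown at most $D$. Rounds may be dependent and non-stationary. The second term is optimal up to a constant, which settles a question of [9]. For all but extreme values of $D$, so is the third, among algorithms that also compete with the best fixed price. On unrestricted valuations the algorithm has competitive ratio 2, and this is proved optimal.

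**Key-words:** bilateral trade; online learning; global budget balance; distributional benchmark; realistic feedback; corruption; drawdown

## 1. Introduction

### 1.1. Background and Motivation

An intermediary between a seller and a buyer cannot in general be efficient, incentive compatible, individually rational and budget balanced at once [11]. The online formulation of [5] asks instead how quickly good posted prices can be learned.

Global budget balance, introduced in [2], lets the profit of some rounds subsidize others. Its natural comparator is the *distributional benchmark*: the best distribution over price pairs with non-negative expected profit. On adversarial valuations, [2] shows that the best competitive ratio against this benchmark lies between $36/35$ and $2$. On i.i.d. valuations with bounded joint density, Theorem 6.1 of [13] gives regret $\widetilde O(T^{3/4})$; see also [10]. The exponent is optimal by [6].

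The closest earlier work beyond the i.i.d. case is [9]. It considers independent rounds whose laws have total variation distances to one smooth law summing to $C$. It obtains regret $\widetilde O(T^{3/4})+O(C\log T)$ and asks whether the logarithm is necessary. That bound does not cover dependent rounds. It is also vacuous for a market that alternates between two fixed distinct laws, where $C=\Omega(T)$.

Table 1 compares the results. Throughout, $\psi(x)=x\ln(e+T/x)$ and $\psi(0)=0$.

| Valuations | Earlier work | This work |
|---|---|---|
| I.i.d. | $\widetilde\Theta(T^{3/4})$ [6, 10, 13] | Same rate, bounded marginals suffice |
| Independent, corruption $C$ | $\widetilde O(T^{3/4})+O(C\log T)$ [9] | $\widetilde\Theta(T^{3/4})+\Theta(\psi(C))$ |
| Period $P$, correlation time $\tau$ | – | $\widetilde O(T^{3/4}+P+\sqrt{\tau T})$ |
| Benchmark drawdown $D$ | – | $\widetilde O(T^{3/4})+O(\psi(D)\log T)$ |
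| Unrestricted | Ratio in $[36/35,2]$ [2] | Ratio exactly $2$ |

Table 1: Guarantees against the distributional benchmark.

Related conditions on the spending of a comparator appear in general constrained learning: periodic inputs [1], window constraints [8], and closeness to a pacing pattern [3]. For a period or window of length $D$, the bounds in those works are of order $\sqrt{DT}$ or larger.

### 1.2. Overview of Results

The main result is Theorem 5.2, the bound in the abstract. It follows from a guarantee for individual sequences, valid against adaptive adversaries (Theorem 5.1). It contains the theorem of [13] and sharpens that of [9]. In particular, the rate $\widetilde O(T^{3/4})$ survives seasons of length $T^{3/4}$, correlations lasting $\sqrt T$ rounds and $T^{3/4}$ corrupted rounds, all at once.

Three lower bounds are then proved, all under full feedback.

- Corruption $C$ forces regret $\Omega(\psi(C))$ (Theorem 6.1). Thus sublinear regret is attainable exactly when $C=o(T)$.
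- No algorithm has competitive ratio below 2 (Corollary 6.1).
- An algorithm that retains regret $\widetilde O(T^{3/4})$ against fixed prices must pay $\Omega(\psi(D)\log T)$, for $T^{3/4+\Omega(1)}\le D\le T/\ln^2T$ (Theorem 6.2).

### 1.3. Key Concepts

**Drawdown.** The drawdown of a policy is its largest net loss over an interval of rounds. Only the drawdown of the benchmark enters the analysis. Its gain from trade, and the profits of other policies, need not be stable over time.

**Wallets.** A primal-dual method values the profit of each round at the multiplier of that round. It therefore undervalues a policy that earns when the multiplier is low and spends when it is high. Here each candidate policy stores profit in a virtual wallet, which is revalued at the current multiplier.

**Caps.** Each candidate also has a cap on the value of money. When the multiplier exceeds the cap, the candidate switches to a pair that needs no subsidy. Competing with all caps at once replaces $\log T$ by $\log(e+T/C)$.

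**Borrowed tools.** The probing estimator comes from [10, 13] and implicit exploration from [7, 12]. The two are combined in [9], which also uses a logarithmically bounded multiplier. The weighted entropy is that of multi-scale learning [4]. The logarithmic relation between profit and gain from trade, and the factor-two gap between fixed prices and distributions, are due to [2]. The hard instances combine that gap with the classical equal-revenue distribution.

## 2. Repeated Bilateral Trade

### 2.1. Framework

**The learning protocol.** At round $t\in[T]$, a seller and a buyer have valuations $(s_t,b_t)\in[0,1]^2$, and the learner posts $a_t=(p_t,q_t)\in[0,1]^2$. For a pair $a=(p,q)$, the trade indicator, gain from trade and profit are

$$z_t(a)=\mathbb I\{s_t\le p,\ q\le b_t\},\qquad g_t(a)=(b_t-s_t)z_t(a),\qquad \pi_t(a)=(q-p)z_t(a).$$

The agents' surplus is $u_t=g_t-\pi_t\in[0,2]$. Functions of pairs extend to distributions by averaging. A pair is *safe* if $p\le q$, in which case $g_t(a)\ge\pi_t(a)\ge0$. Write $\mathrm{ALG}=\sum_tg_t(a_t)$.

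**Feedback structure.** Under realistic (one-bit) feedback, only $z_t(a_t)$ is observed. Full feedback reveals $(s_t,b_t)$.

**Global budget balance.** The budget is $BB_t=\sum_{j\le t}\pi_j(a_j)$, and $BB_T\ge0$ is required almost surely.

**Benchmark and regret.** A *market* is any random sequence of valuations independent of the learner's randomness. Let $\mathcal D_t$ be the law of $(s_t,b_t)$ and $\bar{\mathcal D}=\frac1T\sum_t\mathcal D_t$. With $\mathrm{GFT}$ and $\mathrm{Pro}$ denoting expected gain and profit under $\bar{\mathcal D}$, set

$$\mathrm{OPT}=\sup\{\mathrm{GFT}(\gamma):\gamma\in\Delta([0,1]^2),\ \mathrm{Pro}(\gamma)\ge0\},\qquad \mathcal R_T=T\cdot\mathrm{OPT}-\mathbb E[\mathrm{ALG}].$$

This is the benchmark of [13] for i.i.d. rounds, of [9] for independent rounds, and of [2] for deterministic sequences.

A distribution is *feasible* if $\mathrm{Pro}(\gamma)\ge0$, and *two-point* if it is supported on at most two pairs. A *benchmark policy* is a feasible two-point $\gamma$ with $\mathrm{GFT}(\gamma)\ge\mathrm{OPT}-1/T$.

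One always exists. By Carathéodory's theorem, the vector $(\mathrm{GFT},\mathrm{Pro})$ of any distribution lies in a triangle spanned by the vectors of three pairs. Increasing its first coordinate until it reaches an edge gives a two-point distribution with equal profit and no smaller gain.

### 2.2. Further Assumptions

The drawdown of $r\in\mathbb R^T$ is $\mathrm{DD}(r)=\max_I\big(-\sum_{t\in I}r_t\big)$, where $I$ ranges over intervals, including the empty one. Write $\pi(\gamma)=(\pi_t(\gamma))_{t\le T}$.

**Definition 2.1.** A market is *$(\sigma,C,D)$-stable* if both of the following hold.

1. $\bar{\mathcal D}$ is within total variation distance $C/T$ of a law whose two marginals have densities at most $\sigma$.
2. Some benchmark policy $\gamma$ and some grants $c\in\mathbb R_+^T$ with $\sum_tc_t\le C$ satisfy $\mathbb E[\mathrm{DD}(\pi(\gamma)+c)]\le D$.

Some regularity of the first kind is necessary even for i.i.d. rounds [10]. To verify the second condition, define the correlation time

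$$\tau=\sup_a\max_t\sum_{j}|\mathrm{Cov}(z_t(a),z_j(a))|.$$

Put $\Xi=4\sqrt T$ if rounds are independent, and $\Xi=2(1+\log_2T)\sqrt{\tau T}$ otherwise.

**Lemma 2.1.** *For every fixed $\gamma$ and $c$,*

$$\mathbb E[\mathrm{DD}(\pi(\gamma)+c)]\le\mathrm{DD}(\mathbb E[\pi(\gamma)]+c)+\Xi.\tag{1}$$

*Moreover, suppose that $\sum_t\mathrm{TV}(\mathcal D_t,\mathcal P_t)\le C$, where the laws $\mathcal P_t$ have period $P$ and marginal densities at most $\sigma$. Then the market is $(\sigma,4C,4P+\Xi)$-stable.*

*Proof.* **Step 1: Fluctuations.** Let $M_t$ be the centered partial sums of $\pi(\gamma)$. For (1), it suffices that $\mathbb E\max_t|M_t|\le\Xi/2$. For independent rounds this is Doob's $L^2$ inequality.

In general, the centered sum over an interval $I$ has second moment at most $\tau|I|$. Hence the largest absolute sum among dyadic intervals of one length has mean at most $\sqrt{\tau T}$. Every prefix is a disjoint union of dyadic intervals of distinct lengths, which gives the claim.

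**Step 2: Means.** Let $\gamma$ be a benchmark policy, with expected profit $m_t$ under $\mathcal D_t$ and $n_t$ under $\mathcal P_t$. Let $\bar n$ be the average of $n_t$ over a period. Then $\sum_t|m_t-n_t|\le2C$, and $|\sum_{t\in I}(n_t-\bar n)|\le2P$ on every interval. Feasibility gives $T\bar n\ge-2C-2P$.

The grants $c_t=|m_t-n_t|+2C/T$ total at most $4C$, and

$$\sum_{t\in I}(m_t+c_t)\ge|I|(\bar n+2C/T)-2P\ge-4P.$$

Now apply (1). The first condition of stability holds with the law $\frac1T\sum_t\mathcal P_t$. □

## 3. Price Discretization and Algorithm

### 3.1. Additive Grid

Assume $T\ge16$, and set

$$K=\lfloor T^{1/4}\rfloor,\qquad J=\lceil\ln K\rceil,\qquad\Lambda=2J+3,\qquad\mathcal G_K=\{0,1/K,\dots,1\}^2.$$

Let $\Gamma_K$ be the set of two-point distributions on $\mathcal G_K$ whose weights are multiples of $1/K$.

### 3.2. Safe Pairs for Profit

Since $g_t(p,q)+\pi_t(p,q)=[(b_t-p)+(q-s_t)]z_t(p,q)$, every pair satisfies

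$$g_t(p,q)+\pi_t(p,q)\le(b_t-p)^+\mathbb I\{s_t\le p\}+(q-s_t)^+\mathbb I\{b_t\ge q\}\le g_t(p,p)+g_t(q,q).\tag{2}$$

The next lemma shows that the advantage of subsidies decays exponentially in the value of money.

**Lemma 3.1.** *For every $k\in[J]$ and $S\subseteq[T]$, there is a safe $a^*\in\mathcal G_K$ such that every distribution $\gamma$ on $\mathcal G_K$ satisfies*

$$\sum_{t\in S}[g_t+(2k+2)\pi_t](\gamma)\le\sum_{t\in S}[g_t+(2k+2)\pi_t](a^*)+2T(e^{-k}+1/K).$$

*Proof.* Let $a^*$ maximize the sum on the right among safe grid pairs. That sum is at least $(2k+2)\Pi$, where $\Pi\ge0$ is the largest profit of a safe grid pair on $S$. By linearity, it remains to treat a single grid pair with $p>q$.

For $n=\lceil Ke^{-k}\rceil$,

$$(b_t-p)^+\mathbb I\{s_t\le p\}\le\frac nK+\frac1K\sum_{j=n}^{K(1-p)}z_t(p,p+j/K)=\frac nK+\sum_{j=n}^{K(1-p)}\frac{\pi_t(p,p+j/K)}j.$$

Because $\sum_{j=n}^K1/j\le1+k$, the sum over $S$ is at most $Tn/K+(k+1)\Pi$. The same bound holds for $(q-s_t)^+\mathbb I\{b_t\ge q\}$, using the pairs $(q-j/K,q)$. The claim follows from (2) and $\pi_t(p,q)\le0$. □

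### 3.3. Learning Algorithm

An *expert* $i$ consists of:

- a policy $\gamma_i\in\Gamma_K$;
- a safe fallback pair $\bar a_i\in\mathcal G_K$;
- a cap $\Lambda_i\in\{2k+2:k\in[J]\}$;
- a capacity $\kappa_i\in\{2^jT/K:0\le j\le\lceil\log_2K\rceil\}$.

There are $N\le(K+1)^9$ experts. Each keeps a score $V_i$ and a wallet $W_i\in[0,\kappa_i]$. Its value at the multiplier $\mu\in[0,\Lambda_i]$ is

$$f_i(\mu)=V_i+\mu W_i-\frac{\kappa_i}{\Lambda_i}(\Lambda_i-\mu)^2,\qquad\text{so that}\quad0\le f_i'\le3\kappa_i.$$

Let $\omega=1/(NK)$ and $\mathrm{kl}(x,y)=x\ln(x/y)-x+y$. For a distribution $x$ over experts, a multiplier $\lambda\in[0,\Lambda]$ and the current budget $BB$, define

$$F(x,\lambda)=\sum_ix_if_i(\lambda\wedge\Lambda_i)-18\sum_i\Lambda_i\kappa_i\,\mathrm{kl}(x_i,\omega)-\lambda\,BB-\sqrt T(\Lambda-\lambda)^2.$$

**Algorithm 1: Wallet-Max**

Initialize all scores, all wallets and $BB$ to zero. At each round $t$:

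1. Let $(x_t,\lambda_t)$ maximize $F$.
2. If $\lambda_t>\Lambda_i$, expert $i$ *rests*: set $V_i\leftarrow V_i+\Lambda_iW_i$, then $W_i\leftarrow0$, and let $\nu_{t,i}$ be the point mass at $\bar a_i$. Otherwise it is *active*, and $\nu_{t,i}=\gamma_i$.
3. Pass $y_t=\sum_ix_{t,i}\nu_{t,i}$ to the sampler of Section 5.1, which posts $a_t$ and returns estimates $\hat g_t,\hat\pi_t$ on $\mathcal G_K$.
4. Add $\pi_t(a_t)$ to $BB$. For each resting expert, add $\hat g_t(\bar a_i)+\lambda_t\hat\pi_t(\bar a_i)$ to $V_i$. For each active expert, add $\hat g_t(\gamma_i)$ to $V_i$ and $\hat\pi_t(\gamma_i)$ to $W_i$.
5. For each expert, add $\Lambda_i\min\{W_i,0\}$ to $V_i$, then clip $W_i$ to $[0,\kappa_i]$.

**Lemma 3.2.** *If $BB_{t-1}<1$, every expert rests at round $t$. In particular, $y_t$ is supported on safe pairs.*

*Proof.* On $[0,\Lambda-1/2]$, the last two terms of $F$ have total derivative at least $\sqrt T-1>0$ in $\lambda$. The other terms are non-decreasing in $\lambda$. Hence $\lambda_t\ge\Lambda-1/2$, which exceeds every cap. □

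### 3.4. Following Analysis

Section 4 treats the estimates as given numbers and is deterministic. Section 5 constructs them from one-bit feedback and derives the regret bounds. Section 6 proves the lower bounds. Constants in $O(\cdot)$ are absolute.

## 4. Optimization Step

### 4.1. Growth of the Potential

Revaluing a wallet can change an expert's value by order $\Lambda_i\kappa_i$. The following lemma shows that the quadratic term in $f_i$ absorbs the effect of this change.

**Lemma 4.1.** *Let $W_i\in[0,\kappa_i]$ for all $i$, and let $(x,\lambda)$ be a local maximizer of $F$. For every $(x',\lambda')$ and every vector $r$ with $r_i\le15\Lambda_i\kappa_i$,*

$$F(x',\lambda')+\langle x'-x,r\rangle\le F(x,\lambda)-\sqrt T(\lambda'-\lambda)^2+\sum_i\frac{x_ir_i^2}{9\Lambda_i\kappa_i}.$$

*Proof.* **Step 1: First-order condition.** All $x_i$ are positive, because $-\mathrm{kl}(\cdot,\omega)$ has slope $+\infty$ at zero. Put $\mu_i=\lambda\wedge\Lambda_i$ and $\mu_i'=\lambda'\wedge\Lambda_i$. Let $\widetilde F$ be $F$ with the arguments of the $f_i$ treated as free variables.

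Consider the segment from $(x,\lambda,\mu)$ to $(x',\lambda',\mu')$. Along it $\widetilde F\le F$, because each $f_i$ is non-decreasing and $\lambda\mapsto\lambda\wedge\Lambda_i$ is concave. Equality holds at both endpoints. Hence the derivative of $\widetilde F$ along the segment is non-positive at its start.

Write $d_i=\mu_i'-\mu_i$ and $\Delta_i=f_i(\mu_i')-f_i(\mu_i)$. Expanding $\widetilde F$ exactly and dropping that derivative gives

$$F(x',\lambda')-F(x,\lambda)\le\sum_i\Big[(x_i'-x_i)\Delta_i-x_i\frac{\kappa_i}{\Lambda_i}d_i^2-18\Lambda_i\kappa_i\,\mathrm{kl}(x_i',x_i)\Big]-\sqrt T(\lambda'-\lambda)^2.$$

**Step 2: Cancellation.** For $A>0$ and $\zeta\le A$, maximizing over $x_i'\ge0$ gives

$$(x_i'-x_i)\zeta-A\,\mathrm{kl}(x_i',x_i)\le Ax_i\big(e^{\zeta/A}-1-\zeta/A\big)\le x_i\zeta^2/A.$$

Take $A=18\Lambda_i\kappa_i$ and $\zeta=\Delta_i+r_i$. Since $|\Delta_i|\le3\kappa_i|d_i|\le3\Lambda_i\kappa_i$, the condition $\zeta\le A$ holds, and

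$$\frac{\zeta^2}A\le\frac{18\kappa_i^2d_i^2+2r_i^2}{18\Lambda_i\kappa_i}=\frac{\kappa_i}{\Lambda_i}d_i^2+\frac{r_i^2}{9\Lambda_i\kappa_i}.$$

Adding $\langle x'-x,r\rangle$ to the bound of Step 1, the terms in $d_i^2$ cancel. □

Let $\Phi_t$ be the maximum of $F$ after round $t$. Note that $\Phi_0\le0$.

**Lemma 4.2.** *Suppose that*

$$\hat g_t\le3K^2+1,\qquad\hat\pi_t\le1,\qquad\sum_ay_t(a)|\hat\pi_t(a)|\le5.\tag{3}$$

*Then, with $H_t=\sum_ay_t(a)\big(|\hat g_t(a)|+\Lambda|\hat\pi_t(a)|\big)^2$,*

$$\Phi_t-\Phi_{t-1}\le\hat g_t(y_t)+\lambda_t\big(\hat\pi_t(y_t)-\pi_t(a_t)\big)+\frac9{\sqrt T}+\frac KTH_t.$$

*Proof.* Line 2 leaves $F$ unchanged for $\lambda$ near $\lambda_t$: it preserves $f_i(\Lambda_i)$ and affects only experts with $\Lambda_i<\lambda_t$. Thus $(x_t,\lambda_t)$ remains a local maximizer, with value $\Phi_{t-1}$.

Fix $(x',\lambda')$. Line 4 adds $\langle x',r\rangle-\lambda'\pi_t(a_t)$ to $F(x',\lambda')$, where

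$$r_i=\hat g_t(\nu_{t,i})+\mu_i\hat\pi_t(\nu_{t,i}).$$

Here $\mu_i=\lambda_t$ for resting experts and $\mu_i=\lambda'\wedge\Lambda_i$ for active ones. In both cases $|\mu_i-\lambda_t|\le d:=|\lambda'-\lambda_t|$. By (3),

$$\langle x_t,r\rangle-\lambda'\pi_t(a_t)\le\hat g_t(y_t)+\lambda_t\big(\hat\pi_t(y_t)-\pi_t(a_t)\big)+6d.$$

Lemma 4.1 applies, since $r_i\le3K^2+1+\Lambda\le60K^3\le15\Lambda_i\kappa_i$. Its last sum is at most $KH_t/T$ by Jensen's inequality. Also $6d-\sqrt Td^2\le9/\sqrt T$. Finally, line 5 cannot increase any $f_i$ on $[0,\Lambda_i]$. □

### 4.2. Score of an Expert

The next lemma shows that a sufficiently large wallet is paid for only once, however often it is filled and emptied.

**Lemma 4.3.** *Let $S$ be the set of rounds in which expert $i$ rests. Let $\tilde\pi\in\mathbb R^T$ satisfy $\tilde\pi_t=\hat\pi_t(\gamma_i)$ for $t\notin S$. Let $c\in\mathbb R_+^T$ satisfy $\mathrm{DD}(\tilde\pi+c)\le\kappa_i$. Then the final score obeys*

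$$V_i\ge\sum_{t\notin S}\hat g_t(\gamma_i)+\sum_{t\in S}\big[\hat g_t(\bar a_i)+\lambda_t\hat\pi_t(\bar a_i)-\Lambda_i\tilde\pi_t\big]-\Lambda_i\Big(\kappa_i+\sum_tc_t\Big).$$

*Proof.* The cash needed after round $t$ is

$$Z_t=\max_{t\le t'\le T}\Big(-\sum_{t<j\le t'}(\tilde\pi_j+c_j)\Big)\in[0,\kappa_i].$$

It satisfies $Z_t\le Z_{t-1}+\tilde\pi_t+c_t$. Let $\Psi_t=V_i-\Lambda_i(Z_t-W_i)^+$, evaluated after round $t$. Then $\Psi_0\ge-\Lambda_i\kappa_i$, and $\Psi_T$ is the final score.

In an active round, line 4 adds $\tilde\pi_t$ to the wallet, so the shortfall $(Z-W_i)^+$ grows by at most $c_t$. Line 5 does not change $\Psi$, because $0\le Z_t\le\kappa_i$. Therefore

$$\Psi_t-\Psi_{t-1}\ge\hat g_t(\gamma_i)-\Lambda_ic_t.$$

In a resting round, the old wallet $W$ is cashed and the new wallet is zero. Since $W-Z_t\ge-(Z_{t-1}-W)^+-\tilde\pi_t-c_t$,

$$\Psi_t-\Psi_{t-1}\ge\hat g_t(\bar a_i)+\lambda_t\hat\pi_t(\bar a_i)-\Lambda_i(\tilde\pi_t+c_t).$$

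Summing over the rounds proves the claim. □

## 5. Realistic Feedback

Up to and including Theorem 5.1, the valuations of a round may depend on the whole past interaction, but not on the learner's randomness in that round. Conditional expectations are taken given the past and the current valuations.

### 5.1. Estimators of the Gain From Trade and the Profit

With probability $1-1/K$, the sampler draws $a_t\sim y_t$ and sets $\hat u_t=0$. Otherwise it *probes*. It draws $\bar p$ uniformly from $\{0,1/K,\dots,1\}$ and $U$ uniformly from $[0,1]$, and uses a fair coin to do one of the following:

- post $(\bar p,U)$ and set $\hat u_t(p,q)=2K(K+1)\,z_t(a_t)\,\mathbb I\{p=\bar p,\ U\ge q\}$;
- post $(U,\bar p)$ and set $\hat u_t(p,q)=2K(K+1)\,z_t(a_t)\,\mathbb I\{q=\bar p,\ U\le p\}$.

If $BB_{t-1}<1$, these posted pairs are replaced by $(\bar p,U\vee\bar p)$ and $(U\wedge\bar p,\bar p)$, respectively. By Lemma 3.2, only safe pairs are then posted. A round loses at most 1, so **$BB_t\ge0$ holds at all times**.

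Integrating over $U$, the two kinds of probe contribute $(b_t-q)z_t(p,q)$ and $(p-s_t)z_t(p,q)$ to the conditional mean of $\hat u_t(p,q)$. Thus $\hat u_t(a)\in[0,3K^2]$ is unbiased for $u_t(a)$ when $BB_{t-1}\ge1$. For safe $a$ it is always unbiased, since the replacement has no effect when the indicator in its formula equals one.

For the profit, let $\ell_t=(1-\pi_t)/2\in[0,1]$, and define

$$\hat\ell_t(a)=\frac{\ell_t(a)\,\mathbb I\{\text{no probe},\ a_t=a\}}{(1-1/K)y_t(a)+K^{-3}},\qquad\hat\pi_t=1-2\hat\ell_t,\qquad\hat g_t=\hat u_t+\hat\pi_t.$$

Since $\sum_ay_t(a)\hat\ell_t(a)\le2$, condition (3) holds.

Fix $\delta\in(0,1)$, and set

$$L=\ln(T^4/\delta),\qquad Q=T/K+K^3L,\qquad S_k=\{t:\lambda_t>2k+2\}.$$

**Lemma 5.1.** *With probability at least $1-\delta$, the following hold for all $k\in[J]$, all intervals $I$ and all $a\in\mathcal G_K$:*

- *(a) $\sum_{t\in I\setminus S_k}(\pi_t-\hat\pi_t)(a)\le2Q$;*
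- *(b) $\sum_{t\notin S_k}(g_t-\hat g_t)(a)\le5Q$;*
- *(c) if $a$ is safe, $\sum_{t\in S_k}[g_t-\hat g_t+\lambda_t(\pi_t-\hat\pi_t)](a)\le(2\Lambda+5)Q$;*
- *(d) $\Phi_T\le\mathrm{ALG}+O(\Lambda^2Q)$.*

*Proof.* **Step 1: Two tail bounds.** Let $\rho=(1-1/K)y_t(a)$. The variable $K^{-3}\hat\ell_t(a)$ vanishes outside an event of conditional probability $\rho$. On that event it is at most $\ell_t(a)/(K^3\rho+\ell_t(a))$. Using $e^x\le1/(1-x)$ for $x<1$, its exponential has conditional mean at most $1+K^{-3}\ell_t(a)$.

Hence $\exp(K^{-3}(\hat\ell_t-\ell_t)(a))$ has conditional mean at most 1. By Jensen's inequality, so does its power $\theta_t$, for any predictable $\theta_t\in[0,1]$. Markov's inequality gives, except with probability $e^{-L}$,

$$\sum_t\theta_t(\hat\ell_t-\ell_t)(a)\le K^3L.\tag{4}$$

Next, let $X_t\in[0,3K^2]$ be adapted, with conditional means $m_t\le2$. For $\eta=1/(3K^3)$, the conditional mean of $e^{\pm\eta X_t}$ is at most $\exp(\pm\eta m_t+6K^2\eta^2)$. For either sign, except with probability $e^{-L}$,

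$$\pm\sum_t(X_t-m_t)\le2T/K+3K^3L\le3Q.\tag{5}$$

**Step 2: The clean event.** For every $a$, $k$ and $I$, apply (4) with each of the weights

$$1,\qquad\mathbb I\{t\in I\setminus S_k\},\qquad\frac{1+\lambda_t}{1+\Lambda}\mathbb I\{t\in S_k\}.$$

Apply the lower tail of (5) to $\hat u_t(a)\mathbb I\{t\notin S_k\}$, to $\hat u_t(a)\mathbb I\{t\in S_k\}$ for safe $a$, and to $u_t(a_t)$. Apply its upper tail to $\hat u_t(y_t)$ and to the indicator of a probe. By Lemma 3.2, every estimate $\hat u_t$ used here is unbiased.

There are fewer than $T^4$ events, so all hold with probability at least $1-\delta$. Claims (a)–(c) follow by adding the corresponding inequalities.

**Step 3: First-order terms.** On the clean event there are at most $4Q$ probes, and

$$\sum_{t,a}\hat\ell_t(a)\le(K+1)^2(T+K^3L)\le3K^3Q.$$

The difference $\hat\pi_t(y_t)-\pi_t(a_t)$ is at most 2 in a probing round. Otherwise it is at most $2K^{-3}\hat\ell_t(a_t)$, because $y_t(a_t)\hat\ell_t(a_t)\ge\ell_t(a_t)-K^{-3}\hat\ell_t(a_t)$. Its positive parts therefore sum to at most $14Q$.

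The conditional mean of $u_t(a_t)$ is at least $u_t(y_t)-2/K$. Hence $\sum_t\hat u_t(y_t)\le\sum_tu_t(a_t)+8Q$. The first two terms in Lemma 4.2 thus sum to at most $\mathrm{ALG}+8Q+14(1+\Lambda)Q$.

**Step 4: Second-order terms.** Since $|\hat g_t|+\Lambda|\hat\pi_t|\le\Lambda(\hat u_t+2+4\hat\ell_t)$ and $y_t(a)\hat\ell_t(a)\le2$,

$$H_t\le3\Lambda^2\Big(3K^2\hat u_t(y_t)+4+32\sum_a\hat\ell_t(a)\Big).$$

Step 3 and $T\le KQ$ give $\sum_tH_t=O(\Lambda^2K^3Q)$. Sum Lemma 4.2 over $t$, and use $K^4\le T$ and $\sqrt T\le Q$, to obtain (d). □

### 5.2. Regret over the Grid

**Lemma 5.2.** *On the event of Lemma 5.1, for all $\gamma\in\Gamma_K$, $c\in\mathbb R_+^T$ and $k\in[J]$,*

$$\sum_tg_t(\gamma)-\mathrm{ALG}\le O\Big(\Lambda^2Q+Te^{-k}+k\sum_tc_t+k\Lambda\,\mathrm{DD}(\pi(\gamma)+c)\Big).$$

*Proof.* **Step 1: Choice of the expert.** Write $D=\mathrm{DD}(\pi(\gamma)+c)$. If $D+2Q>T$, the claim holds because the left side is at most $2T$. Otherwise some capacity lies in $[D+2Q,\,2D+4Q]$.

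Let $i$ be the expert with that capacity, policy $\gamma$, cap $2k+2$, and the fallback $a^*$ that Lemma 3.1 gives for $S_k$. It rests exactly on $S_k$. This choice depends on the outcome, which is allowed because the clean event covers all pairs.

**Step 2: Its score.** Set $\tilde\pi_t=\pi_t(\gamma)$ on $S_k$ and $\tilde\pi_t=\hat\pi_t(\gamma)$ elsewhere. By (a), $\mathrm{DD}(\tilde\pi+c)\le D+2Q\le\kappa_i$.

Apply Lemma 4.3, and remove the estimates using (b) and (c). On $S_k$, $\lambda_t\pi_t(a^*)\ge\Lambda_i\pi_t(a^*)$ because $a^*$ is safe. Lemma 3.1 then yields

$$V_i\ge\sum_tg_t(\gamma)-2Te^{-k}-\Lambda_i\Big(\kappa_i+\sum_tc_t\Big)-O(\Lambda Q).$$

**Step 3: Comparison.** Evaluate the final $F$ at the point mass on $i$ and $\lambda=0$. All capacities are at most $2T$, so

$$\Phi_T\ge V_i-18\Lambda_i\kappa_i\ln(NK)-36\Lambda T/K-\Lambda^2\sqrt T.$$

Since $\ln(NK)=O(\Lambda)$, claim (d) completes the proof. □

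### 5.3. Discretization Error and Total Regret Upper Bound

For $a=(p,q)$, let $a^+=(\lceil Kp\rceil/K,\lfloor Kq\rfloor/K)$. The extra trades created by rounding an unsafe pair are counted by

$$\chi_t(a)=\mathbb I\{p>q\}\big(z_t(a^+)-z_t(a)\big)\in\{0,1\}.$$

**Theorem 5.1.** *Under one-bit feedback, Wallet-Max keeps $BB_t\ge0$ for every $t$. With probability at least $1-\delta$, simultaneously for all two-point $\gamma$, all $c\in\mathbb R_+^T$ and all $k\in[J]$,*

$$\sum_tg_t(\gamma)-\mathrm{ALG}\le O\Big(T^{3/4}\log^2T\log\frac T\delta+Te^{-k}+k\sum_t\big(c_t+\chi_t(\gamma)\big)+k\,\mathrm{DD}(\pi(\gamma)+c)\log T\Big).$$

*Proof.* Budget balance was shown in Section 5.1.

Replacing $a$ by $a^+$ lowers each of $g_t$ and $\pi_t$ by at most $2/K+\chi_t(a)$. This is immediate if the trade indicator is unchanged. Otherwise $a$ does not trade, and $g_t(a^+)\ge\pi_t(a^+)$. The latter is at least $-2/K$ if $a$ is safe, and at least $-1$ in general.

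Rounding the weights to the nearest multiples of $1/K$ costs at most a further $1/K$. The result is some $\gamma^+\in\Gamma_K$. With $c_t'=c_t+3/K+\chi_t(\gamma)$, it satisfies $\mathrm{DD}(\pi(\gamma^+)+c')\le\mathrm{DD}(\pi(\gamma)+c)$. Apply Lemma 5.2 to $\gamma^+$ and $c'$. □

The main result follows by choosing the cap.

**Theorem 5.2.** *Wallet-Max uses one-bit feedback, knows only $T$, and is globally budget balanced. In every $(\sigma,C,D)$-stable market,*

$$\mathcal R_T\le O\Big(T^{3/4}\big(\log^3T+\sigma\log T\big)+\psi(C)+\psi(D)\log T\Big).$$

*Proof.* Take $\gamma$ and $c$ from Definition 2.1. If $\chi_t(p,q)=1$, then $s_t\in(p,p+1/K]$ or $b_t\in[q-1/K,q)$. Hence $\mathbb E\sum_t\chi_t(\gamma)\le2\sigma T/K+C$.

Choose $\delta=1/T$ and

$$k=\min\big\{J,\ \lceil\ln(e+T/(C+D))\rceil\big\},$$

with $k=J$ if $C+D=0$. Then $Te^{-k}\le T/K+C+D$, while $kC\le2\psi(C)$ and $kD\le2\psi(D)$.

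Take expectations in Theorem 5.1. The failure event contributes at most 2, and $\mathbb E\sum_tg_t(\gamma)\ge T\cdot\mathrm{OPT}-1$. □

**Corollary 5.1.** *For constant $\sigma$, the same algorithm has the following guarantees.*

1. *In the markets of Lemma 2.1, $\mathcal R_T\le\widetilde O(T^{3/4}+P+\sqrt{\tau T})+O(\psi(C))$.*
2. *In particular, its regret is $\widetilde O(T^{3/4})$ for i.i.d. rounds with marginal densities at most $\sigma$, and $\widetilde O(T^{3/4})+O(\psi(C))$ in the perturbed markets of [9].*
3. *With no assumption on the valuations, its expected regret against the best fixed price in hindsight is $\widetilde O(T^{3/4})$. In every market, $T\cdot\mathrm{OPT}\le2\,\mathbb E[\mathrm{ALG}]+\widetilde O(T^{3/4})$.*

*Proof.* The first two claims follow from Lemma 2.1. A fixed price has $\pi_t=\chi_t=0$, so Theorem 5.1 applies with $c=0$ and $k=J$. Finally, averaging (2) over a feasible distribution gives $\mathrm{OPT}\le2\sup_p\mathrm{GFT}(p,p)$. □

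## 6. Lower Bounds

The term $T^{3/4}$ is necessary by [6, Theorem 3 and Section 5.3]. That result states that every globally budget-balanced algorithm has regret $\Omega(T^{3/4})$ against the best fixed price in some i.i.d. market of bounded density, even if it observes both acceptance decisions.

This section treats the other terms. Call a market *regular* if its rounds are independent and each has joint density at most 16. Algorithms below may use full feedback, and need only satisfy $\mathbb E[BB_T]\ge0$ in regular markets.

### 6.1. Hard Instances

Fix an integer $r\ge12$ and $0<h\le1/(8r(r+1))$. Set

$$\eta=(r+1)h\le\frac1{8r},\qquad p_\pm=\frac12\pm\eta,\qquad w=h^2.$$

Let $X$ have density $h/((1-4h)x^2)$ on $[h,1/4]$. Let $Y$ be independent of $X$ and uniform on $[0,h]$. Then $\mathbb P(X\ge x)\le h/x$ for all $x>0$. Put

$$\xi=\mathbb EX\ge h,\qquad\lambda=\frac\xi{rh},\qquad v=w\,\mathbb E[X+Y]\ge w\xi\ge h^3\ln\frac1{4h}.$$

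Define three laws of $(s,b)$, called *strips*:

$$\mathsf A:(p_--X,\ p_-+Y),\qquad\mathsf A':(p_--Y,\ p_-+X),\qquad\mathsf B:(p_+-Y,\ p_++X).$$

Let $\mathsf H$ be uniform on $[0,\frac14]\times[\frac34,1]$, and let $\mathsf N$ be uniform on $[\frac34,1]\times[0,\frac14]$. In the mixtures below, all unassigned mass goes to $\mathsf N$, where no pair has positive gain or profit. A strip of mass $w$ has density at most 2, and all the mixtures have density at most 16.

Call a pair *wide* if $p\ge p_+-h$ and $q\le p_-+h$. A pair that is not wide misses $\mathsf A$ entirely or misses $\mathsf B$ entirely.

**Lemma 6.1.** *Let $(p,q)$ be any pair, and put $\zeta=\min\{1,(q-p)^+/h\}$. For strips of mass $w$:*

1. *Each strip yields gain at most $v$ and profit at most $2hw\zeta\le2v/(r\lambda)$.*
2. *If the pair is wide, each of $\mathsf A$ and $\mathsf B$ contributes at most zero to $\mathrm{GFT}+\lambda\,\mathrm{Pro}$.*
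3. *Together, $\mathsf A$ and $\mathsf A'$ yield gain at most $2v-w\xi\zeta$.*

*Proof.* For the first claim, $v$ is the whole surplus of a strip. A trade at spread $d=q-p>0$ requires $2X\ge X+Y\ge d$, so the profit is at most $w\min\{d,2h\}$.

For the second, a wide pair loses at least $2rh$ per trade. On $\mathsf A$ or $\mathsf B$, whether it trades depends only on $Y$. Moreover, $\mathbb E[X+Y\mid Y]\le2\xi=2rh\lambda$.

For the third, $\mathsf A$ does not trade when $Y<(q-p_-)^+$, and $\mathsf A'$ does not trade when $Y<(p_--p)^+$. These events are independent of $X$, and their probabilities sum to at least $\zeta$. □

The comparator $\gamma_r$ plays $(p_+,p_-)$ with probability $1-1/r$, and $(\frac14,\frac34)$ otherwise. The first pair trades with every strip and with $\mathsf H$, losing $2\eta$ per trade. The second is safe, and trades with all of $\mathsf H$ at profit $\frac12$. Neither trades with $\mathsf N$.

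### 6.2. Corruption and Competitive Ratio

**Theorem 6.1.** *For large $T$ and $1\le C\le T$, every algorithm has regret $\Omega(\psi(C))$ in some regular market obtained from an i.i.d. regular market by changing at most $C$ rounds.*

*Proof.* **Step 1: Two markets.** Let $m\ge1$ be an integer with

$$\rho:=m/T\le\rho_r:=\frac1{32r^2(r+1)^2}.$$

Set $h^3=\rho/(16r(r+1))$, which is admissible in Section 6.1. The first market is i.i.d. with law $\mathcal P=w\mathsf A+w\mathsf B$. The second replaces the last $m$ laws by $\mathsf H$. The lower bound on $v$ gives

$$Tv\ge\frac{m\ln(1/\rho)}{48r(r+1)}.\tag{6}$$

**Step 2: The learner.** By Lemma 6.1, every pair satisfies, under $\mathcal P$,

$$\mathrm{GFT}+\lambda\,\mathrm{Pro}\le v(1+2/r),\qquad\lambda\,\mathrm{Pro}\le2v/r.$$

Budget balance in the first market therefore forces $\lambda\,\mathbb E[BB_{T-m}]\ge-2mv/r$. The two markets agree up to round $T-m$, and a round of $\mathsf H$ has expected surplus $3/4$. In the second market, it follows that

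$$\mathbb E[\mathrm{ALG}]\le(T-m)v(1+2/r)+2mv/r+3m/4\le Tv(1+2/r)+3m/4.\tag{7}$$

**Step 3: The benchmark.** In the second market,

$$\mathrm{Pro}(\gamma_r)\ge\frac\rho{2r}-\Big(1-\frac1r\Big)(4\eta w+2\eta\rho)\ge\frac\rho{2r^2}>0,$$

because $4\eta w=\rho/(4r)$ and $2\eta\le1/(4r)$. Thus $\gamma_r$ is feasible. Since $\rho\le1/r$,

$$T\cdot\mathrm{OPT}\ge T\cdot\mathrm{GFT}(\gamma_r)\ge2Tv(1-2/r)+3m/4.\tag{8}$$

Take $r=12$ and $m=\lfloor\min\{C,\rho_{12}T\}\rfloor$. By (6)–(8), $\mathcal R_T\ge Tv/2=\Omega(\psi(C))$. □

In the second market, every feasible policy has constant expected profit over the first $T-m$ rounds, with total at least $-m$. By (1), the market is $(16,0,2m+4\sqrt T)$-stable. Hence regret $\Omega(\psi(D))$ is unavoidable for $8\sqrt T\le D\le T$, even when $D$ is known.

**Corollary 6.1.** *For every $\alpha\in[1,2)$ and large $T$, every algorithm has $T\cdot\mathrm{OPT}-\alpha\,\mathbb E[\mathrm{ALG}]=\Omega_\alpha(T)$ in some regular market, and also on some deterministic sequence.*

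*Proof.* Choose $r$ with $2(1-2/r)>\alpha(1+3/r)$. Take $m=\lfloor\rho_0T\rfloor$, where

$$\rho_0=\min\{\rho_r,\ e^{-48r^2(r+1)}\}.$$

Then (6) gives $Tv\ge rm=\Omega_\alpha(T)$, and (7) gives $\mathbb E[\mathrm{ALG}]\le Tv(1+3/r)$. Comparison with (8) proves the first claim.

The expected total profit of $\gamma_r$ is $\Omega_\alpha(T)$. By Hoeffding's inequality, $\gamma_r$ is feasible for the realized sequence except with probability $e^{-\Omega_\alpha(T)}$. The benchmark of a sequence is never negative, so its mean total gain is at least $T\cdot\mathrm{GFT}(\gamma_r)-o(1)$. Averaging gives the required sequence. □

### 6.3. Drawdown

The next theorem explains the second logarithm in the drawdown term. A learner that must stay close to a fixed price can sacrifice little gain to collect cash. It then needs logarithmically many seasons to build up its capital.

**Theorem 6.2.** *Fix $\varepsilon\in(0,1/8)$ and let $T$ be large. Suppose that an algorithm has expected regret at most $R=T^{3/4+\varepsilon}$ against every fixed price in every regular market. Then, for every $D\in[T^{3/4+2\varepsilon},\,T/\ln^2T]$, some regular $(16,0,D)$-stable market forces*

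$$\mathcal R_T=\Omega\big(\varepsilon\,\psi(D)\log T\big).$$

*Proof.* **Step 1: A seasonal market.** Set $r=12$, $M=4+36r(r+1)$, and

$$n=\Big\lfloor\frac{\varepsilon\ln T}{\ln M}\Big\rfloor,\qquad m=\Big\lfloor\frac T{2n}\Big\rfloor,\qquad h^3=\frac D{8Mm},\qquad\varphi=(M-4)hw.$$

For large $T$, $m\ge T/\ln T$, so $(4h)^3\le D/m\le\sqrt{D/T}$. Thus $h$ is admissible, and $\ln\frac1{4h}\ge\frac16\ln(T/D)$.

The market has $n$ cycles. Each consists of $m$ *earning* rounds with law $w\mathsf A+w\mathsf A'+\varphi\mathsf H$, followed by $m$ *spending* rounds with law $w\mathsf A+w\mathsf A'+\frac w2\mathsf B$. The remaining rounds, fewer than $2n$, have law $\mathsf N$.

By Lemma 6.1, no pair has expected profit above $Mh^3$ in any round. A feasible policy has non-negative expected profit over each cycle. It therefore loses at most $2mMh^3=D/4$ in expectation on any part of a cycle. An interval contains at most two partial cycles. By (1), the expected drawdown is at most $D/2+2n+4\sqrt T\le D$, so the market is $(16,0,D)$-stable.

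**Step 2: Two exchange rates.** Let $\lambda'=\xi/(Mh)$, so that $\lambda'\le\lambda\le M\lambda'$. In an earning round, the profit of a pair is at most $Mhw\zeta$. The third claim of Lemma 6.1 gives

$$\mathrm{GFT}+\lambda'\,\mathrm{Pro}\le2v+3\varphi/4=\mathrm{GFT}(p_-,p_-).$$

In a spending round,

$$\mathrm{GFT}+\lambda\,\mathrm{Pro}\le2v=\mathrm{GFT}(p_-,p_-).$$

Indeed, $\mathsf A$ and $\mathsf A'$ contribute at most $2v-w\xi\zeta+4hw\zeta\lambda\le2v$. If the pair is wide or misses $\mathsf B$, then $\mathsf B$ contributes at most zero. Otherwise the pair misses $\mathsf A$, and the total is at most $\frac32v(1+2/r)\le2v$.

**Step 3: The learner.** Let $G_t=\mathbb E\sum_{j\le t}[g_j(a_j)-g_j(p_-,p_-)]$ and $\beta_t=\mathbb E[BB_t]$. Replacing all laws after round $t$ by $\mathsf N$ gives another regular market. The two guarantees of the algorithm in that market imply

$$G_t+R\ge0,\qquad\beta_t\ge0.$$

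By Step 2, $G_t+R+\lambda'\beta_t$ does not increase in earning rounds, and $G_t+R+\lambda\beta_t$ does not increase in spending rounds. The second quantity lies between the first and $M$ times the first. Hence the first grows by a factor of at most $M$ per cycle. It starts at $R$, so $G_T\le M^nR\le D$.

**Step 4: The benchmark.** Over one earning and one spending round, the expected profit of $\gamma_r$ is at least

$$\frac\varphi{2r}-2\eta\Big(\frac92w+\varphi\Big)\ge0,$$

because $9\eta w=\varphi/(4r)$. So $\gamma_r$ is feasible. Over the same two rounds, its gain exceeds that of $(p_-,p_-)$ by at least $\frac{11}{12}\cdot\frac92v-4v=v/8$. Therefore

$$\mathcal R_T\ge\frac{nmv}8-D\ge\frac{nD\ln(T/D)}{384M}-D=\Omega\big(\varepsilon\,\psi(D)\log T\big).\qquad\square$$

## 7. Conclusion

The $\widetilde O(T^{3/4})$ guarantee against the distributional benchmark requires neither independent nor identically distributed rounds. Under bounded marginal densities, it suffices that the benchmark has drawdown $\widetilde O(T^{3/4})$. Beyond that level, one algorithm attains the optimal cost of corruption, the optimal cost of drawdown compatible with the fixed-price guarantee, and the optimal competitive ratio.

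The logarithms and the dependence on $\sigma$ in the $T^{3/4}$ term have not been optimized. For a learner that knows $D$ and gives up the fixed-price guarantee, the exact cost of drawdown remains open between $\psi(D)$ and $\psi(D)\log T$.
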